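# Deflation Noise Limits the Learning Rate of the Online GM Algorithm for Minor Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

The GM algorithm of Gao, Ye, Li and Xia extracts minor eigenvectors of a covariance matrix $A$ by generalized eigen-decomposition. Its convergence theorems concern a deterministic system, and the rate $\eta=1/(3\operatorname{Tr}A)$ is recommended for online use. We study how far these theorems extend to the online algorithm. The inputs are Gaussian in large dimension $n$, and $d\le n/2$ minor components have been extracted exactly. The next eigenvalue is scaled to 1 and the largest is bounded. Put $\eta_*=(n\sum\lambda_i^{-2})^{-1/2}$, summing over the extracted eigenvalues. First, if $C\eta_*\le\eta\le1/(3\operatorname{Tr}A)$, then from every nonzero start the long-run mean squared cosine between the weight vector and its target is $O(n^{-1/40})$. Second, the order $\eta_*$ is sharp when $d\le n/\log^2n$ and the target has a fixed spectral gap: rates below a small multiple of $\min\{\eta_*,1/n\}$ give small average error over $O(\eta^{-1}\log n)$ steps from a random start. Third, a weaker obstruction holds when all weight vectors are updated simultaneously. In particular, sequential extraction at the recommended rate can fail with a bounded condition number.

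*Keywords:* minor component analysis, generalized eigen-decomposition, deflation, learning rate, stochastic discrete-time system

## 1. Introduction

Minor component analysis (MCA) estimates the directions in which a data stream varies least. It is the basic computation in total least squares fitting [1], and neural learning rules perform it one sample at a time.

Such a rule is a stochastic discrete-time (SDT) system. At a constant learning rate it is commonly studied through the deterministic discrete-time (DDT) system obtained by averaging each update [2,3,4]. Gao, Ye, Li and Xia [5] applied this method to their GM algorithm. For distinct eigenvalues $\lambda_1>\dots>\lambda_n>0$ and $\eta<1/(6\lambda_1)$, their Theorem 2 gives convergence of the DDT system to the next minor eigenvector, once the earlier ones are exact and the start is not orthogonal to the target. They leave the SDT system unanalyzed and recommend $\eta=1/(3\operatorname{Tr}A)$. Closely related updates for general matrix pencils appear in [6,7].

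Stochastic thresholds are known for simpler rules. The LMS filter needs $\eta$ of order $1/\operatorname{Tr}A$ for mean-square stability [8]. Oja's single neuron and its variants lose their overlap with the target above a critical rate of order $1/n$ [9,10,11]. Noise-induced trapping occurs in online independent component analysis [12]. None of these results treats the noise created by generalized eigenvector deflation, and we know of no earlier threshold for it.

This noise matters because GM solves the pencil $(I,A)$, so that an extracted vector has length $\lambda_i^{-1/2}$. The lengths cancel in the mean update of later neurons, but not in its variance. For Gaussian inputs in large dimension, with $d\le n/2$ exact earlier vectors and bounded $\lambda_1/\lambda_{n-d}$, the resulting scale is

$$\eta_*=\frac1{\lambda_{n-d}^2\sqrt{n\sum_{i>n-d}\lambda_i^{-2}}}.\tag{1}$$

We prove three results. The first is that, from a constant multiple of $\eta_*$ up to the recommended rate, the weight vector is nearly orthogonal to its target most of the time. This holds even if it starts at the exact solution. The second is a matching finite-time guarantee below $c\min\{\eta_*,1/(n\lambda_1)\}$, given a gap, a random start and $d\le n/\log^2n$. For the second minor component the admissible order is therefore

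$$\min\left\{\frac1{n\lambda_1},\ \frac{\lambda_n}{\sqrt n\,\lambda_1^2}\right\}.$$

The third is that simultaneous extraction also fails at the recommended rate when $\lambda_1/\lambda_n\gg n$.

Section 2 fixes the model and Section 3 contains the analysis. Section 4 gives examples, and Section 5 concludes.

## 2. The Algorithm

Let the inputs $x(k)$ be independent $N(0,A)$ vectors. Let $A$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$ and orthonormal eigenvectors $\phi_i$. With $y_i=w_i^Tx$, algorithm (8) of [5] is

$$w_j^+=w_j+\frac{\eta}{\|w_j\|^2}\Big(2w_j-\sum_{i\le j}x\,y_i\,w_i^Tw_j-\sum_{i\le j}w_iy_iy_j\Big).\tag{2}$$

A superscript $+$ denotes the next value, and $\Delta f=f^+-f$. Nonzero weights stay nonzero almost surely, since (2) is a polynomial in $x$ that does not vanish at $x=0$.

We study $w=w_{d+1}$. Its target direction is $\phi=\phi_{n-d}$, and its eigenvalue estimate is $\hat\lambda=1/\|w\|^2$. The substitution $(x,w_i,\eta)\mapsto(x/\sqrt\mu,\sqrt\mu\,w_i,\mu\eta)$ preserves (2), so we normalize the target eigenvalue. Throughout we assume

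$$\lambda_{n-d}=1,\qquad\lambda_1\le\Lambda,\qquad d\le n/2.\tag{3}$$

The positive constants $c,C$ depend only on $\Lambda$, and $n$ is sufficiently large in terms of $\Lambda$.

Let $P$ project onto $\phi_{n-d+1},\dots,\phi_n$. Put $K=PA^{-1}$ and $F=(\operatorname{Tr}K^2)^{1/2}$, so that $\eta_*=1/(\sqrt nF)$. When $d=0$, set $\eta_*=\infty$. We often use

$$\|K\|\le F,\qquad d\le\operatorname{Tr}K\le\sqrt d\,F,\qquad n/2\le\operatorname{Tr}A,\ \operatorname{Tr}A^2\le\Lambda^2n.$$

Write

$$r=\|w\|^2,\quad q=w^TAw,\quad p=w^TKw,\quad\beta=q/r,\quad b=\phi^Tw.$$

The squared direction cosine is $b^2/r$.

The *sequential* algorithm fixes $w_i=\phi_{n-i+1}/\sqrt{\lambda_{n-i+1}}$ for $i\le d$, as in Theorem 2 of [5]. Then $\sum_{i\le d}w_iw_i^T=K$, and (2) is the case $\nu=1$ of

$$w^+=\bar w+\xi,\qquad \bar w=(I-\eta\beta I-\eta A)w+\frac{2\eta\nu}r(I-P)w,\qquad \xi=-\frac{\eta\nu}rN-\eta N',\tag{4}$$

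where, with $y=x^Tw$,

$$N=x(x^TKw)+Kx\,y-2Pw,\qquad N'=xy-Aw+(y^2-q)w/r.$$

The vectors $N,N'$ are centered, and $w\mapsto\bar w$ is the DDT map.

**Remark 1.** If $w(k)$ follows the sequential algorithm, then $\sqrt\nu\,w(k)$ follows (4) with parameter $\nu$. The direction cosine is unchanged.

## 3. Theoretical Analysis

In one-step estimates, $E$ is conditional on the current weights. We write $\|f\|_a=(E|f|^a)^{1/a}$ for random variables and $\|u\|_H^2=u^THu$ for vectors. Time averages are denoted by

$$\langle f\rangle_T=\frac1T\sum_{k<T}Ef(w(k)).$$

We use two published facts. For a nonzero real polynomial $f$ of degree at most $m$ in a Gaussian vector of any dimension,

$$\|f\|_a\le(a-1)^{m/2}\|f\|_2\quad(a\ge2),\qquad \Pr(|f|\le s\|f\|_2)\le Cm\,s^{1/m}\quad(s>0),\tag{5}$$

with $C$ absolute. These are hypercontractivity [13] and the Carbery–Wright inequality [14].

The negative result takes three steps. We estimate the noise, show that it expands a suitable quadratic form, and deduce that the target coordinate is suppressed. The use of negative powers to detect noise-induced instability is classical [15].

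**Lemma 1.** For $H\succeq0$ put $\Gamma_H=p\operatorname{Tr}(HA)+q\operatorname{Tr}(HK)$. Then

$$E\|N\|_H^2\le4\Gamma_H,\qquad E\|N'\|_H^2\le4q\operatorname{Tr}(HA)+4\beta^2\|w\|_H^2.$$

If $H$ is diagonal in the basis $(\phi_i)$, then also $E\|N\|_H^2\ge\Gamma_H$.

*Proof:* See the Appendix.

**Lemma 2.** Let $e$ be a unit vector in a Euclidean space. Let $\zeta$ be a centered vector whose coordinates are Gaussian polynomials of degree at most 2, and put $v=E\|\zeta\|^2$. The following hold with absolute constants $c_0\in(0,1)$, $c$ and $C$.

1. $E\|e+\zeta\|^{-1/4}\le1+Cv$.
2. If $E\langle e,\zeta\rangle^2\le c_0v$, then $E\|e+\zeta\|^{-1/4}\le1-c\min\{1,v\}$.
3. If $U$ is a Gaussian polynomial of degree at most 4 with $\|U\|_2\le1/2$, then $\|\log|1+U|\|_4\le C\|U\|_2$ and $|E\log|1+U|-EU|\le C\|U\|_2^2$.

*Proof:* See the Appendix.

For the next two lemmas assume $d\ge1$, $\eta\le1/(3\operatorname{Tr}A)$ and $\theta:=\eta/\eta_*\ge1$. We use (4) with $\nu=\theta^{-1/2}$. Then

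$$\eta\le\frac1n,\qquad F\ge\sqrt n,\qquad\eta\nu^2=\frac1{\sqrt nF}\le\frac1n.\tag{6}$$

For $\sigma\in(0,1/2]$ and $\varepsilon\in[0,1]$ define

$$\ell=\frac{\sigma\sqrt n}F,\quad\Psi=q+\ell p,\quad\Phi=\varepsilon r+\Psi,\quad\omega=\frac\Psi\Phi,\quad t=\frac{\eta\omega}{r^2},\quad\tau=\min\{1,t\}.$$

Note that $\ell\le1$ and $b^2\le q\le\Psi\le\Phi\le C\sqrt n\,r$.

**Lemma 3.** There is an absolute choice of $\sigma$ such that, for all $\varepsilon\in[0,1]$ and $w\ne0$,

$$E(\Phi^+/\Phi)^{-1/8}\le1+C\eta\omega-c\tau.\tag{7}$$

*Proof:* See the Appendix.

Lemma 3 expresses a feedback loop. The noise increases $q$ in proportion to $p$, and $p$ in proportion to $q$. When the norm is small, this growth exceeds the damping of the DDT map.

**Lemma 4.** Take $\varepsilon=n^{-1/4}$. There are $\theta_0,C_1,C_2\ge1$ and $\gamma\in(0,1/320]$, depending only on $\Lambda$, such that for $\theta\ge\theta_0$ the function

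$$V=\log\big(1+b^2\Phi^{-\gamma}+C_1r/n\big)+C_2(\sqrt n\,\Phi)^{-1/8}$$

satisfies, at every $w\neq0$,

$$E\Delta V\le-c\eta\,n^{-1/160}\,b^2/r+C\eta\,n^{-1/32}.\tag{8}$$

*Proof:* See the Appendix.

**Theorem 1.** Assume (3), $d\ge1$ and $\theta_0\eta_*\le\eta\le1/(3\operatorname{Tr}A)$. For every $w(0)\ne0$, the sequential algorithm satisfies

$$\limsup_{T\to\infty}\Big\langle\frac{(\phi^Tw)^2}{\|w\|^2}\Big\rangle_T\le Cn^{-1/40},\qquad \limsup_{T\to\infty}\Big\langle\min\Big\{\frac{\eta}{\eta_*}\hat\lambda^2,\ n\Big\}\Big\rangle_T\le C.$$

If $w(0)$ is uniform on the unit sphere, the first bound holds for every $T\ge1/\eta_*$.

*Proof:* Rescale as in Remark 1 with $\nu=\theta^{-1/2}$. Since $V\ge0$, summing (8) gives

$$\langle b^2/r\rangle_T\le Cn^{1/160}\Big(n^{-1/32}+\frac{EV(0)}{\eta T}\Big).$$

This proves the first bound, because $1/32-1/160=1/40$.

For the random start, the rescaled initial vector has $r=\nu\le1$, $b^2\Phi^{-\gamma}\le|b|$, $E|b|\le n^{-1/2}$ and $\Phi\ge n^{-1/4}\nu$. Hence $EV(0)\le Cn^{-1/32}\theta^{1/16}$. The last assertion follows because $T\ge1/\eta_*$ means $\eta T\ge\theta$.

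Lemma 3 with $\varepsilon=0$ and Jensen's inequality give

$$E\Delta\log\Psi\ge c\min\{1,\eta/r^2\}-C\eta.$$

Since $\Psi\le C\sqrt n\,r$, the function $V-\log\Psi+\log(Cn^{3/2})$ is nonnegative. Its mean increment is at most $C\eta-c\eta\min\{n,r^{-2}\}$. In the rescaled variables $r^{-2}=\theta\hat\lambda^2$, so summation proves the second bound. ∎

**Remark 2.** The true eigenvalue is 1. By Theorem 1, the estimate $\hat\lambda$ reaches $1/2$ on at most a fraction $C/\min\{\eta/\eta_*,n\}$ of the steps, in long-run expectation.

We next show that $\eta_*$ has the right order. Return to $\nu=1$ and assume in addition that

$$0\le d\le n/\log^2n,\qquad\lambda_{n-d-1}\ge1+1/\Lambda.\tag{9}$$

Put $F'=\max\{F,\sqrt n\}$, $\vartheta=\eta\sqrt nF'$ and $\ell'=\sqrt n/F'$. With $z=(I-P)w$, define

$$\alpha=\|Pw\|^2,\quad Z=\|z\|^2,\quad\chi=Z-b^2,\quad D=\alpha+\ell'p,\quad L=\chi/Z+D+(Z-1)^2.$$

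Let $\rho=1/(8\Lambda)$ and $R=n^{1/8}$. For $M\ge1$ consider the region

$$\mathcal R=\{\alpha\le\rho\le Z\le R,\ \ D\le R,\ \ b^2\ge Z/(Mn)\}.$$

**Lemma 5.** There is $c_1=c_1(\Lambda)\in(0,1]$ with the following property. Put $J=\log(Z/b^2)+D+c_1(Z-1)^2$. If $\vartheta$ is small and $n$ is large in terms of $M$ and $\Lambda$, then on $\mathcal R$

$$E[\Delta J+2(\Delta J)^2+2(\Delta J)^4]\le\eta(-cL+C_M\vartheta),\tag{10}$$

$$E\Delta\alpha\le C\eta\vartheta(1+L)/\log n,\qquad E(\Delta Z)^2\le C\eta\,n^{-3/4}.\tag{11}$$

Moreover, $E\Delta Z\ge0$ at points of $\mathcal R$ with $Z\le2\rho$. Here $C_M$ depends only on $M$ and $\Lambda$.

*Proof:* See the Appendix.

**Theorem 2.** Assume (3) and (9). For each $\delta\in(0,1)$ there are $c_\delta,n_\delta>0$, depending only on $\delta$ and $\Lambda$, with the following property. Let $n\ge n_\delta$ and $0<\eta\le c_\delta\min\{\eta_*,1/n\}$, and let $w(0)$ be uniform on the unit sphere. Then for $T=\lceil\log n/(\delta\eta)\rceil$ the sequential algorithm satisfies

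$$\big\langle\min\{1,\|w-\phi\|^2,\|w+\phi\|^2\}\big\rangle_T\le C\delta.$$

*Proof:* Set $M=\delta^{-2}e^{1+1/\delta}$. The hypothesis on $\eta$ says that $\vartheta\le c_\delta$.

The density of $b(0)$ is at most $\sqrt n$, and $ED(0)\le2\sqrt{d/n}\le2/\log n$. Thus, outside an event of probability $C\delta$, we have $b(0)^2\ge\delta^2/n$ and $D(0)\le\delta\rho$. Fix such a start. It lies in $\mathcal R$, has $Z(0)\ge2\rho$, and satisfies

$$J(0)\le J_0:=\log(n/\delta^2)+1\le2\log n.$$

Let $S$ be the minimum of $T$ and the exit time from $\mathcal R$. For small $c_\delta$, summing (10) gives

$$EJ(S)+c\eta\,E\sum_{k<S}L(k)\le3\log n.\tag{12}$$

There are four ways to leave $\mathcal R$.

(a) If $Z(S)>R$ or $D(S)>R$, then $J(S)\ge cR$. Since $J\ge0$, this has probability at most $C\log n/R$.

(b) By (11) and (12), $E\alpha(S)\le\delta\rho+C\vartheta/\delta\le2\delta\rho$. So $\Pr(\alpha(S)>\rho)\le2\delta$.

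(c) By Lemma 5, the mean increment of $(2\rho-Z)_+^2$ is at most $E(\Delta Z)^2$. So $\Pr(Z(S)<\rho)\le C\eta Tn^{-3/4}$.

(d) Let $\psi(u)=u+\sqrt{1+u^2}$, which is positive, increasing and convex. We have

$$\psi''(u+h)\le\frac{2(1+h^2)}{1+u^2}\le4(1+h^2)\psi'(u).$$

By Taylor's formula and (10), the mean increment of $\psi(J-J_0)$ is at most $\psi'(J-J_0)\,\eta(-cL+C_M\vartheta)$. For small $c_\delta$ this is positive only if $L\le1/2$. In that case $J\le2$ and $\psi'(J-J_0)\le(J_0-2)^{-2}$. Hence

$$E\psi(J(S)-J_0)\le1+C\eta T/\log^2n\le2.$$

If $b(S)^2<Z(S)/(Mn)$, then $J(S)-J_0\ge1/\delta$. Since $\psi(1/\delta)\ge2/\delta$, this has probability at most $\delta$.

Together these give $\Pr(S<T)\le C\delta$. The squared distance from $w$ to $\{\pm\phi\}$ is $\alpha+\chi+(|b|-1)^2$, and its minimum with 1 is at most $CL$. By (12), the required average is at most $C\delta+C\log n/(\eta T)\le C\delta$. ∎

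Finally, let all of $w_1,\dots,w_{d+1}$ be updated by (2) at every step.

**Lemma 6.** Put $u=\sum_{i\le d+1}y_iw_i$ and $h=\eta\|x\|\|u\|/(r+2\eta)$. Whatever the earlier weights are, almost surely

$$r^+\ge r+\frac{y^2}{\|x\|^2}\big(\min\{h^2,4h\}-4\big).$$

*Proof:* See the Appendix.

**Theorem 3.** Assume (3), $d\ge1$ and $0<\eta\le1/(3\operatorname{Tr}A)$. Run (2) simultaneously from any nonzero initial vectors. Call a step *accurate* if $\|w_1\|^2\ge1/(2\lambda_n)$ and $w_{d+1}$ is within distance $1/2$ of $\phi$ or $-\phi$. For $T\ge n$, the expected fraction of accurate steps among the first $T$ is at most

$$\frac{C}{\min\{n,\ \eta\sqrt{n/\lambda_n}\}}.$$

*Proof:* Put $h_0=\eta\sqrt{n/\lambda_n}$. We may assume that $h_0$ exceeds a large constant.

By Chebyshev's inequality, $\|x\|^2\in[n/4,2\Lambda n]$ with probability at least $1-C/n$. Lemma 6 gives $\Delta\min\{r,3\}\ge-12y^2/(r\|x\|^2)$. Since $y^2\le r\|x\|^2$, the right side has mean at least $-C/n$.

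At an accurate step, let $e$ be a unit principal eigenvector of $\sum_iw_iw_i^T$. Then $\|u\|\ge\|w_1\|^2|e^Tx|$, $\operatorname{Var}(e^Tx)\ge\lambda_n$, $\operatorname{Var}y\ge1/4$ and $r\le9/4$. With probability at least $1/2$, the bound on $\|x\|^2$ holds together with $|e^Tx|\ge\sqrt{\lambda_n}/10$ and $|y|\ge1/20$. On this event $h\ge ch_0$, so $r^+\ge r+ch_0/n$. Therefore

$$E\Delta\min\{r,3\}\ge-C/n+c\min\{1,h_0/n\}\,\mathbf 1_{\rm accurate}.$$

Sum over $k<T$ and use $0\le\min\{r,3\}\le3$. ∎

## 4. Examples

In these examples extraction is sequential, the eigenvalues are distinct, and those above the target lie in $[3/2,2]$. All rates considered satisfy the DDT conditions of [5].

In the first example $d=1$, so $\eta_*=\lambda_n/\sqrt n$. By Theorem 1, the recommended rate fails for the second minor component as soon as $\lambda_n\le c/\sqrt n$.

Linearization does not detect this failure. At $w=\phi$ the DDT Jacobian is diagonal with entries in $[0,1-c\eta]$, and Lemma 1 gives $E\|\xi\|^2\le C\eta^2(n+\operatorname{Tr}K)$. The linearized recursion, with its noise evaluated at $\phi$, thus has stationary mean-square error $O(\eta(n+\operatorname{Tr}K))$. For $\lambda_n=1/n$ and $\eta=\theta_0n^{-3/2}$, this predicts an error of $O(n^{-1/2})$. The actual long-run mean squared cosine tends to zero as $n\to\infty$.

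In the second example $d=\lfloor n/2\rfloor$, and the extracted eigenvalues lie in $[a/2,a]$. The recommended rate has $\eta/\eta_*\ge1/(12a)$. Taking $a=1/(12\theta_0)$ gives failure in every large dimension, with condition number at most the absolute constant $48\theta_0$.

The third example shows that the data are not the obstacle. For either spectrum, start uniformly on the unit sphere of $\ker P$ and apply $I-P$ after each update. The result is (4) with $d=0$ in the remaining dimensions. Theorem 2 then allows $\eta=c_\delta/n$, however small the extracted eigenvalues are.

## 5. Conclusions

For Gaussian inputs satisfying (3), the DDT theorem for sequential GM extraction does not carry over to online rates between $C\eta_*$ and the recommended one. Under the additional assumptions (9), a finite-time guarantee from a random start matches this order. Explicit projection removes the dependence on the extracted eigenvalues.

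The constants and the exponent $1/40$ have not been optimized. For simultaneous extraction we have proved only the obstruction in Theorem 3, and the sharp order there remains open.

## Appendix

**Proof of Lemma 1.**

For centered jointly Gaussian $G_1,G_2$,

$$\operatorname{Var}(G_1G_2)=EG_1^2\,EG_2^2+(EG_1G_2)^2,$$

which lies between $EG_1^2\,EG_2^2$ and twice that value. Since $KAK=K$, this gives both upper bounds for $H=uu^T$. The general case follows by linearity in $H$.

Put $K_{ii}=\phi_i^TK\phi_i$. Up to a constant, $\phi_i^TN$ is the product of $\phi_i^Tx$ and $x^T(Kw+K_{ii}w)$. Its variance is therefore at least

$$\lambda_i\big(p+2K_{ii}\|Pw\|^2+K_{ii}^2q\big)\ge\lambda_ip+K_{ii}q.$$

Summing with weights $H_{ii}$ gives the lower bound. ∎

**Proof of Lemma 2.**

Let $U=\langle e,\zeta\rangle$. Since $\|1+U\|_2\ge1$, (5) gives $E|1+U|^{-3/8}\le C$. It also gives $\Pr(|U|>1/2)\le C(EU^2)^3$. By Hölder's inequality,

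$$E\big[|1+U|^{-1/4};\,|U|>1/2\big]\le CEU^2.$$

For $|U|\le1/2$ we have $|1+U|^{-1/4}\le1-U/4+U^2$, and this quadratic is positive everywhere. Thus

$$E|1+U|^{-1/4}\le1+CEU^2.\tag{13}$$

Part 1 follows from $\|e+\zeta\|\ge|1+U|$.

For part 2, apply (5) to $\|e+\zeta\|^2$, whose mean is $1+v$. This gives $E\|e+\zeta\|^{-1/4}\le C(1+v)^{-1/8}$, which is at most $1/2$ when $v$ exceeds an absolute constant $v_1$.

Now let $0<v\le v_1$. By (5) and Minkowski's inequality, $E\|\zeta\|^4\le81v^2$. The Paley–Zygmund inequality yields $\Pr(\|\zeta\|^2\ge v/2)\ge1/324$, while $\Pr(U^2>v/4)\le4c_0$. For small $c_0$, with probability at least $1/648$ we have both

$$\|e+\zeta\|^2\ge(1+U)^2+v/4\quad\text{and}\quad(1+U)^2\le2+v_1.$$

On this event $\|e+\zeta\|^{-1/4}\le|1+U|^{-1/4}-cv$, with $c$ independent of $c_0$. By (13), the expectation is at most $1+Cc_0v-cv/648$. A small enough $c_0$ gives part 2.

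For part 3, use Taylor's formula on $\{|U|\le1/2\}$. By (5), the complement has probability at most $C\|U\|_2^8$, and $E\log^8|1+U|\le C$. The Cauchy–Schwarz inequality bounds its contribution to both estimates. ∎

**Proof of Lemma 3.**

Let $H=\varepsilon I+A+\ell K$, so that $\Phi=\|w\|_H^2$, and put $\bar\Phi=\|\bar w\|_H^2$. Until $\sigma$ is chosen, constants do not depend on it.

The DDT map multiplies coordinate $i$ by at least $1-\eta(\beta+\lambda_i)>0$. Also $w^TH(\beta I+A)w\le4\Lambda\Psi$. Hence

$$\bar\Phi\ge(1-8\Lambda\eta\omega)\Phi\ge\Phi/2.\tag{14}$$

We have $n/2\le\operatorname{Tr}(HA)\le Cn$ and $\sigma\sqrt nF\le\operatorname{Tr}(HK)\le3\sqrt nF$. By (6), the quantity $\Omega=(\eta\nu/r)^2\Gamma_H$ therefore satisfies

$$\sigma t\Phi\le\Omega\le C\sigma^{-1}t\Phi.\tag{15}$$

Since $\beta^2\Phi=\beta\varepsilon q+\beta^2\Psi\le C\Psi$, Lemma 1 gives

$$\eta^2E\|N'\|_H^2\le C\eta\Psi\le Cr^2\Omega/\sigma.\tag{16}$$

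Put $u=H\bar w$. Then $u^TAu\le\|HA\|\bar\Phi\le C\bar\Phi$. The DDT map contracts the extracted coordinates, so $u^TKu\le(2+\sigma\sqrt n)^2p$. Apply Lemma 1 to $uu^T$, and use $q\le2\bar\Phi$ and $\Gamma_H\ge pn/2$:

$$E(u^TN)^2\le p\bar\Phi\,(C+16\sigma^2n)\le\bar\Phi\,\Gamma_H\,(C/n+32\sigma^2).$$

Fix $\sigma$ so that the last factor is at most $c_0/16$ for large $n$. Then fix $r_0$ so that the right side of (16) is at most $c_0\Omega/16$ for $r\le r_0$.

*Case 1: $r\le r_0$.* Lemma 1 and the triangle inequality give $E\|\xi\|_H^2\ge\Omega/4$ and $E(\bar w^TH\xi)^2\le c_0\bar\Phi\Omega/4$. Apply Lemma 2(2) in the $H$ inner product, with $e=\bar w/\sqrt{\bar\Phi}$ and $\zeta=\xi/\sqrt{\bar\Phi}$. Writing $g=\bar\Phi/\Phi$, we obtain

$$E(\Phi^+/\Phi)^{-1/8}\le g^{-1/8}\big(1-c\min\{1,t/g\}\big).$$

For $g\le2$, this and (14) give (7). For $g>2$, the right side is at most $2^{-1/8}\le1-c\tau$.

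*Case 2: $r>r_0$.* Now $\tau\le t\le C\eta\omega$, and (15)–(16) give $E\|\xi\|_H^2\le C\eta\omega\Phi$. Lemma 2(1) and (14) give the bound $1+C\eta\omega$. Enlarging $C$ yields (7). ∎

**Proof of Lemma 4.**

Put $X=b^2\Phi^{-\gamma}$, $Y=1+X+C_1r/n$ and $B=(\sqrt n\,\Phi)^{-1/8}$.

*Step 1: the target coordinate.* Let $\bar b=\phi^T\bar w$ and $\xi_b=\phi^T\xi$. By (5),

$$E(b^+)^4\le\bar b^4+8\bar b^2E\xi_b^2+3E\xi_b^4\le(\bar b^2+16E\xi_b^2)^2.$$

Lemma 1 and (6) give $E\xi_b^2\le(C\eta/n)(q+\Psi/r^2)$. Also

$$\bar b^2\le b^2\big(1-\eta+4\eta\nu/r+4\eta^2\nu^2/r^2\big),\qquad \frac{\Psi}{nr^2}\le\frac{C\omega}{\sqrt n\,r}\le\frac{C\varepsilon\omega}r.$$

We claim that

$$\eta b^2/r\le(\eta+2\tau)b^2+C\eta\varepsilon\omega(1+1/r).$$

This is clear for $r\ge1$. If $\omega<1/2$, then $\Phi<2\varepsilon r$, so $b^2\le2\varepsilon\omega r$. If $r<1/n$, then $b^2/r\le\Psi/(nr^2)$. In the remaining case $\eta/r\le\min\{1,\eta/r^2\}\le2\tau$. This proves the claim, and so

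$$\|b^+\|_4^2\le(1-\eta+4\nu\eta+8\nu\tau)b^2+C\eta\big(q/n+\varepsilon\omega(1+1/r)\big).\tag{17}$$

By Lemma 3 and Jensen's inequality,

$$\|(\Phi^+)^{-\gamma}\|_2\le\Phi^{-\gamma}\exp\{8\gamma(C\eta-c\tau)\}.$$

With these $C$ and $c$, choose $\gamma\le1/320$ so that $8\gamma C\le1/4$. Then choose $\theta_0$ so that $\nu\le\min\{1/16,\gamma c/2\}$.

Note that $q\Phi^{-\gamma}\le1+q$ and $\varepsilon\Phi^{-\gamma}\le n^{-1/5}r^{-\gamma}$. Put $s=\eta n^{-1/5}\omega r^{-9/8}$. The Cauchy–Schwarz inequality and (17) give

$$E\Delta X\le-c(\eta+\tau)X+C\eta q/n+C\eta n^{-1/5}+Cs.\tag{18}$$

*Step 2: the norm.* From (4) and Lemma 1,

$$\|\bar w\|^2\le r-4\eta q+4\Lambda\eta^2q+4\eta+4\eta^2\nu^2q/r^2,$$

$$E\|\xi\|^2\le8(\eta\nu/r)^2\Gamma_I+8\eta^2q(\operatorname{Tr}A+\Lambda).$$

Since $\Gamma_I\le C\sqrt nF\Psi$ and $\eta\operatorname{Tr}A\le1/3$, we get $E\Delta r\le-\eta q+4\eta+C\eta\Psi/r^2$. For large $C_1$, combining this with (18) yields

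$$E\Delta Y\le-cG+C\eta n^{-1/5}+Cs,\qquad G:=(\eta+\tau)X+\eta q/n.$$

Decrease $c$ so that $cG\le Y/2$. By Jensen's inequality,

$$E\Delta\log Y\le-cG/Y+C\eta n^{-1/5}+C\min\{s,s^{1/9}\}.\tag{19}$$

*Step 3: small norms.* We have $c(nr)^{-1/8}\le B\le n^{-1/32}r^{-1/8}$, and Lemma 3 gives $E\Delta B\le(C\eta\omega-c\tau)B$. Since $\tau\ge\eta\omega\min\{n,r^{-2}\}$, there is a constant $r_1\le1$ such that $E\Delta B\le-c\tau B/2$ for $r\le r_1$.

In this range $\min\{s,s^{1/9}\}\le C\tau B$. Indeed, if $t\le1$, then $s=n^{-1/5}tr^{7/8}\le CtB$. If $t>1$, then $s^{1/9}\le n^{-2/15}r^{-1/8}\le CB$.

For $r>r_1$ we have $s\le C\eta n^{-1/5}$ and $B\le Cn^{-1/32}$. So, for large $C_2$, (19) gives in both ranges

$$E\Delta V\le-c(G/Y+\tau B)+C\eta n^{-1/32}.$$

*Step 4: the cosine.* It remains to show that $G/Y+\tau B\ge c\eta n^{-2\gamma}(b^2/r-\varepsilon)$. If $\omega<1/2$, the right side is nonpositive. For $\omega\ge1/2$ there are three cases.

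- If $r<1/n$, then $\tau\ge\eta$ and $B\ge c$.
- If $1/n\le r\le n$, then $\eta+2\tau\ge\eta\max\{1,1/r\}$, $Y\le C(1+X)$ and $X\ge cn^{-2\gamma}b^2$. Hence $G/Y\ge c\eta n^{-2\gamma}\max\{1,1/r\}\min\{1,b^2\}\ge c\eta n^{-2\gamma}b^2/r$.
- If $r>n$, then $G/Y\ge c\eta(X+b^2/n)/(X+r/n)\ge c\eta b^2/r$.

Since $2\gamma\le1/160$ and $\varepsilon\le n^{-1/32}$, (8) follows. ∎

**Proof of Lemma 5.**

On $\mathcal R$ we have $Z\le r\le2Z$, $Z\le q\le2\Lambda Z$ and $\beta\ge1/2$. Also $\eta\le\vartheta/n$ and $\eta p\le\vartheta D/n$. For $Q\succeq0$, Lemma 1 gives

$$E\|\xi\|_Q^2\le C\eta\Big[\frac\vartheta n\Big(Z+\frac D{Z^2}\Big)\operatorname{Tr}(QA)+\eta\operatorname{Tr}(QK)+\eta\|w\|_Q^2\Big].\tag{20}$$

Taking $Q=P$ gives $E\Delta\alpha\le C\eta\vartheta\sqrt{d/n}\,(Z+D)$. Since $Z+D\le C(1+L)$, this proves the first part of (11).

Let $H=P+\ell'K$ and $u=H\bar w$. Then

$$\Delta D=(\|\bar w\|_H^2-D)+2u^T\xi+\|\xi\|_H^2,$$

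and the first term lies in $[-C\eta D,-\eta D/2]$. We have $\operatorname{Tr}(HA)\le n$ and $\operatorname{Tr}(HK)\le2\sqrt nF'$. We also have $u^TAu\le2D$, $u^TKu\le4np$ and $|u^Tw|\le D$. Apply (20) with $Q=H$ and $Q=uu^T$, and use (5) for fourth moments:

$$E\Delta D\le\eta\big(-D/2+C\vartheta(Z+D)\big),\qquad\|\Delta D\|_2^2\le C\eta\vartheta(1+D).\tag{21}$$

For a unit vector $e\in\ker P$, (20) gives $E(e^T\xi)^2\le C\eta\vartheta(Z+D)/n$. Put $f=4Z/r-2\beta Z-2z^TAz$. Expanding $\Delta Z$ in the same way, with $Q=I-P$, gives

$$0\le E\Delta Z-\eta f\le C\eta\vartheta(Z+D/Z^2),\qquad\|\Delta Z\|_2^2\le C\eta\vartheta R^2/n.\tag{22}$$

This proves the rest of (11). The sign assertion follows from $f\ge2-4\Lambda Z$.

The polynomial $U=\Delta b/b$ has $EU=\eta(2/r-\beta-1)$ and $\|U\|_2^2\le C_M\eta\vartheta(1+D)\le1/4$. Apply Lemma 2(3) to $U$ and Jensen's inequality to $\log Z$. The gap in (9) gives $z^TAz\ge Z+\chi/\Lambda$, so

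$$E\Delta\log(Z/b^2)\le-\frac{2\eta}\Lambda\frac\chi Z+C_M\eta\vartheta(1+D).\tag{23}$$

Next, $Z-\alpha\le\beta Z\le Z+\Lambda\chi+\alpha$ and $Z\le z^TAz\le Z+\Lambda\chi$. Hence

$$4-4Z-C(\alpha+\chi)\le f\le4-4Z+2\alpha.$$

Use the upper bounds here and in (22) when $Z\ge1$, and the lower bounds when $Z<1$. For small $\vartheta$ this gives

$$E\Delta(Z-1)^2\le\eta\big[-(Z-1)^2+C(\chi/Z+D+\vartheta)\big].\tag{24}$$

For small $c_1$, (21), (23) and (24) imply $E\Delta J\le-c\eta L+C_M\eta\vartheta(1+L)$.

Finally, (5) and (22) give $\|\Delta(Z-1)^2\|_4^2\le C\eta\vartheta R^4/n\le C\eta\vartheta$. Apply (5) to $\Delta D$, and Lemma 2(3) to $U$ and $\Delta Z/Z$. We obtain $\|\Delta J\|_4^2\le C_M\eta\vartheta(1+D)\le1$. The second and fourth moments of $\Delta J$ are thus at most $C_M\eta\vartheta(1+L)$. Taking $\vartheta$ small proves (10). ∎

**Proof of Lemma 6.**

Let hats denote unit vectors. Put $a=\hat x^T\hat w$, $f=\hat u^T\hat w$ and $\kappa=\hat x^T\hat u$. Almost surely $x^Tu=\sum_iy_i^2>0$, so $\kappa\in[0,1]$. Equation (2) reads

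$$w^+=(1+2\eta/r)\sqrt r\,\big[\hat w-h(f\hat x+a\hat u)\big].$$

The squared length of the bracket is

$$1+\big(hf+(h\kappa-2)a\big)^2+a^2\big(h^2(1-\kappa^2)+4h\kappa-4\big).$$

By concavity in $\kappa$, $h^2(1-\kappa^2)+4h\kappa\ge\min\{h^2,4h\}$. Since $ra^2=y^2/\|x\|^2$, the lemma follows. ∎
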